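# Adaptive Histograms at the Privacy Cost of One Noisy Count

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive histogram splits the populous regions of a hierarchical domain and leaves the sparse ones whole. The main theorem of *Synthetic Data via Differential Privacy* [1] builds one of unbounded depth from Laplace noise of scale $1/\epsilon$. It discards records at every level and provides $2\epsilon$-differential privacy.

We remove both the discarding and the factor of two. Our algorithm is $\epsilon$-differentially private on every finite tree, and on infinite trees whose thresholds satisfy $\sum_v e^{-\epsilon b_v}<\infty$. It misses a populous node, or ends a branch at a sparse one, no more often than a single Laplace count that is given the whole privacy budget. On $N$ nodes with a common threshold, it classifies all nodes to within $\epsilon^{-1}\ln(N/2\beta)$ records with probability $1-\beta$. This is less than half the best previous bound. It is optimal up to an *additive* $1+\epsilon^{-1}\ln\frac{2}{1-\beta}$ when no node has exactly one child and the threshold is an integer at least as large as this margin.

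A second algorithm has the privacy of one count with any symmetric, log-concave noise density that is everywhere positive and at most $2/5$. It loses a number of records that is only logarithmic in the depth. Under $(1/\sigma)$-Gaussian differential privacy with $\sigma\ge1$, its margin on the complete $k$-ary tree of depth $h$ is $(1+o(1))\sigma\sqrt{2h\ln k}$. This improves on private binary search by a factor of order $\sqrt{\log h}$, and the leading constant is optimal under the same condition on the threshold.

## 1. INTRODUCTION

Suppose a data provider holds commute records or search queries and wishes to publish a synthetic version. Such domains come with a taxonomy, given by nested squares or by prefixes, and the provider must decide how far to refine each branch. A record takes part in one decision at every level, so the obvious privacy analysis degrades with the depth.

The authors of [1] showed that this can be avoided. Their algorithm compares each count, perturbed by Laplace noise of scale $1/\epsilon$, with a threshold $b$. Before recursing it removes a *discount* of $t\ge b+(\ln 2)/\epsilon$ records. Their Theorem 3 states that the result is $2\epsilon$-differentially private at any depth. The hierarchy thus still has two costs: the privacy parameter doubles, and a population at depth $d$ may have lost $dt$ records.

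We ask how much of this cost is necessary. Our benchmark is a provider who cares about only one node and spends the entire budget on its noisy count. Under pure differential privacy, we match this provider's error probabilities at the boundary of the histogram, for all nodes in a single release.

### 1.1 Related Work

PrivTree, by Zhang, Xiao and Xie [2], subtracts a depth-dependent bias from each count instead of removing records. At overall privacy $\epsilon$ on a $k$-ary tree, its bias at depth $d$ is $\frac{2k-1}{k-1}\,d\ln k/\epsilon$. The corresponding total discount in [1], with the threshold recommended there, is $2d\ln(2k)/\epsilon$.

The closest work is that of Lebeda and Wu [3]. They apply the exponential mechanism to the subtrees of a finite binary tree, charging errors only at the boundary. A boundary node whose count is $x$ away from the threshold is misclassified with probability at most $e^{-\epsilon x/2}$. This gives margin $(2/\epsilon)\ln(N/\beta)$, which is optimal up to a constant factor on complete trees. We also account for errors at the boundary, and obtain $\frac12e^{-\epsilon x}$.

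Lumberjack, by Lebeda, Erb, Cebere and Bellet [4], runs a binary search over the levels, so that a record affects $O(\log h)$ tests. With Gaussian tests and a union bound, this gives margin $O(\sigma\sqrt{\log h\,\log(N/\beta)})$ at the privacy of one count with noise $N(0,\sigma^2)$. It is the best earlier bound we know under Gaussian [5] or concentrated [6] differential privacy. Under the weaker $(\epsilon,\delta)$ guarantee, the margin can be made independent of $N$ at a given depth [4, 7]. We do not address that setting.

Several of our ingredients are borrowed. Marking nodes from the leaves upward appears in Ghazi et al. [8]. Our running sums of exponentials come from the sparse vector technique [9] with Gumbel noise, whose output distribution Durfee [10] computed and whose privacy analysis he sharpened. On a path, and with $1/(1+y)$ in place of our function $Q$, our first algorithm is his iterative exponential mechanism. Our lower bounds are packing arguments in the style of Hardt and Talwar [11].

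### 1.2 Contributions

Theorem 4 replaces the $2\epsilon$ of [1] by $\epsilon$ and the discount by zero. Theorem 7 extends depth-independent privacy to Gaussian and other log-concave noise, with a *total* discount logarithmic in the depth. On infinite trees, both need thresholds that grow fast enough to keep the output finite. Theorem 9 gives the lower bounds.

The table summarizes the consequences. Here $L$ is the number of leaves, $\sigma\ge1$, and $k\ge2$ and $\beta<1/2$ are fixed in the asymptotic entries. The lower bounds on margins hold up to rounding, for integer thresholds no smaller than the margin.

| Task | Earlier | This paper | Lower bound |
|---|---|---|---|
| Margin on $N$ nodes, $\epsilon$-privacy | $\frac2\epsilon\ln\frac N\beta$ [3] | $\frac1\epsilon\ln\frac N{2\beta}$ | $\frac1\epsilon\ln\frac{L(1-\beta)}{2\beta}$ |
| Records needed at depth $d$ of the infinite $k$-ary tree, $\epsilon$-privacy | bias above $\frac{2d\ln k}\epsilon$ [1, 2] | $\frac{d\ln k+O(\log d)}\epsilon$ | $\frac{d\ln k-O(1)}\epsilon$, if empty nodes are to stay unsplit |
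| Margin on the complete $k$-ary tree of depth $h$, Gaussian privacy | $O(\sigma\sqrt{h\log h})$, from [4] | $(1+o(1))\sigma\sqrt{2h\ln k}$ | $(1-o(1))\sigma\sqrt{2h\ln k}$ |

### 1.3 Overview of Techniques

We build the histogram from the leaves upward. A node is split if one of its children is, and otherwise it tosses a coin. The probability of an output is then a product over disjoint subtrees, so a record affects at most one factor.

It remains to choose coins that make each factor private. Every node summarizes its children by one *effective count*: the count at which a single noisy test would succeed as often as at least one child does. It then takes a soft maximum of this number and its own count. Neither step increases sensitivity, so nothing accumulates with depth.

### 1.4 Paper Outline

Section 2 sets up notation and the marking process. Section 3 treats Laplace noise, Section 4 treats general noise, and Section 5 proves the lower bounds. Section 6 concludes. Appendix A considers splitting criteria other than counts.

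## 2. TECHNICAL PRELIMINARIES

The taxonomy is a public rooted tree $T$, possibly infinite, in which each node has finitely many children. The root has depth $0$. A record is a finite or infinite path from the root, and a data set is a finite multiset of $n$ records. The count $c(v)$ is the number of records that contain $v$. Each node has a public threshold $b_v$, and we write
$$x_v=c(v)-b_v .$$

### 2.1 Differential Privacy

Two data sets are *neighbors* if one is obtained from the other by adding a record. An algorithm $M$ is *$\epsilon$-differentially private* [12] if $\Pr[M(\tilde X)\in E]\le e^\epsilon\Pr[M(X)\in E]$ for all neighbors $X,\tilde X$ and all events $E$.

More generally, let $f$ be a symmetric, log-concave, everywhere positive density with distribution function $F$. We use the standard fact that $F$ and $1-F$ are then log-concave. Put
$$g(p)=F(F^{-1}(p)+1),\qquad g(0)=0,\quad g(1)=1 .$$
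At $p=F(z)$ we have $g'(p)=f(z+1)/f(z)$, which is nonincreasing, so $g$ is concave.

**Definition.** *$M$ is* $F$-private *if $\Pr[M(\tilde X)\in E]\le g(\Pr[M(X)\in E])$ for all neighbors $X,\tilde X$ and all events $E$.*

By the Neyman–Pearson lemma, this is exactly the guarantee of one count perturbed by noise from $F$. By concavity it extends to randomized tests. For noise $N(0,\sigma^2)$ it is $(1/\sigma)$-Gaussian differential privacy [5].

### 2.2 Adaptive Histograms

We describe a histogram by its set $S$ of split nodes, which is finite and closed under taking ancestors. A leaf of $T$ may belong to $S$, in which case it is simply flagged as populous. Our theorems concern the release of $S$. As in [1], the cells can then be counted in a second pass, at the cost of one more noisy count, and filled with synthetic records.

A *tip* is a node of $S$ with no child in $S$. A *stub* is a node outside $S$ that either is the root or has a sibling in $S$.

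When all thresholds equal $b$, an algorithm has *margin $\alpha>0$ with failure probability $\beta$* if, on every input, with probability at least $1-\beta$, the set $S$ contains every node with $x_v\ge\alpha$ and no node with $x_v\le-\alpha$. We always take $0<\beta<1/2$. Counts do not increase along paths, so a node of $S$ with $x_v\le-\alpha$ has a tip with the same property at or below it. The failure probability is therefore at most
$$\sum_{v:\,x_v\ge\alpha}\Pr[v\notin S]+\sum_{v:\,x_v\le-\alpha}\Pr[v\text{ is a tip}].\tag{1}$$

### 2.3 Bottom-Up Marking

Both of our algorithms follow Figure 1. They differ in the subroutine `Rule`, which returns a number $q_v\in(0,q_v^-)$. An empty product equals one. The numbers $q_v^-$ and $q_v$ depend on the data but not on the coins, and are never released.

```
Algorithm Mark(T)
For each node v, children before parents:
    q⁻(v) ← product of q(u) over the children u of v
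    q(v)  ← Rule(q⁻(v), x(v), depth(v))
    If a child of v is marked, mark v.
    Else mark v with probability 1 − q(v)/q⁻(v).
Return the set S of marked nodes.
```
Figure 1: Bottom-Up Marking

**Lemma 1.** *On a finite tree, $\Pr[v\notin S]=q_v$ and $\Pr[v\text{ is a tip}]=\ell_v:=q_v^--q_v$. For each ancestor-closed set $S$, a path from the root contains at most one node that is a tip or a stub, and*
$$\Pr[\text{the output is }S]=\prod_{v\text{ a tip}}\ell_v\prod_{v\text{ a stub}}q_v .\tag{2}$$

*Proof.* Whether a node is marked depends only on the coins in its subtree. By induction, no child of $v$ is marked with probability $q_v^-$. This gives both marginals.

Neither a tip nor a stub has a proper descendant in $S$, so neither has a tip or stub strictly below it. Their subtrees are therefore disjoint. Every node of $S$ lies at or above a tip, and every other node lies strictly below a tip or at or below a stub. Hence the output is $S$ exactly when each tip of $S$ is a tip of the output and each stub of $S$ is unmarked. These events are independent. □

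The next lemma will show that combining a node with its siblings cannot increase sensitivity.

**Lemma 2.** *Let $H$ be convex and strictly increasing on $\mathbb R$, and let $C\ge0$. If $r\le\tilde r$, $H(s)=H(r)+C$ and $H(\tilde s)=H(\tilde r)+C$, then $0\le\tilde s-s\le\tilde r-r$.*

*Proof.* Monotonicity gives $r\le s\le\tilde s$. By convexity,
$$H(s+\tilde r-r)-H(s)\ge H(\tilde r)-H(r)=H(\tilde s)-H(s),$$
so $\tilde s\le s+\tilde r-r$. □

On an infinite tree, we define the output distribution as the limit of the distributions obtained by truncating $T$ at depth $D$.

**Lemma 3.** *Fix a data set. Suppose `Rule` is nondecreasing in $q_v^-$, and that $\ell_v\le\lambda_v$ in every truncation, where $\sum_v\lambda_v<\infty$. Then, as $D\to\infty$, the output distributions converge in total variation to a distribution on finite sets.*

*Proof.* Adding a level can only lower $q_v^-$ at the previous bottom level, and hence can only lower every $q_v$ and $q_v^-$. These numbers therefore converge, and by (2) so does the probability of each finite set.

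An output that reaches depth $d$ has a tip at depth at least $d$. This has probability at most $\sum_{\mathrm{depth}(v)\ge d}\lambda_v$, which tends to zero uniformly in $D$. Only finitely many sets fail to reach depth $d$, and the claim follows. □

All of our privacy and accuracy inequalities are preserved by such limits.

## 3. ADAPTIVE HISTOGRAMS WITHOUT DISCOUNTING

In this section $F$ is the Laplace distribution function of scale $1/\epsilon$. Define
$$Q(y)=\begin{cases}1-y/2&0\le y\le1,\\ 1/(2y)&y\ge1.\end{cases}$$
Then $Q(e^{\epsilon x})=F(-x)$ is the probability that a noisy count falls below the threshold when the true count exceeds it by $x$. Figure 2 gives the rule. At a leaf $U=0$, and the rule is the ordinary noisy threshold test.

```
Rule Laplace(q⁻, x, d)
U ← Q⁻¹(q⁻)
Y ← U + exp(ε·x)
Return Q(Y).
```
Figure 2: The Rule for Laplace Noise

**Theorem 4.** *Let $\epsilon>0$ and $\sum_v e^{-\epsilon b_v}<\infty$, which always holds on a finite tree. Marking with the rule of Figure 2 provides $\epsilon$-differential privacy. For every data set and every node $v$,*
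$$\Pr[v\notin S]\le F(-x_v),\qquad \Pr[v\text{ is a tip}]\le F(x_v).$$
*In particular, a node above its threshold is missed, and a node below its threshold is a tip, with probability at most $\frac12e^{-\epsilon|x_v|}$.*

*Proof.* Suppose first that $T$ is finite, and write $a_v=e^{\epsilon x_v}$. The function $Q$ is decreasing and convex, with
$$|Q'(y)|=\tfrac12\min\{1,y^{-2}\}.\tag{3}$$
Hence $q_v=Q(U_v+a_v)\le Q(a_v)=F(-x_v)$, and
$$\ell_v=Q(U_v)-Q(U_v+a_v)\le Q(0)-Q(a_v)=F(x_v).$$
By Lemma 1, these are the accuracy bounds.

For privacy, add one record and mark the new quantities with tildes. Nothing changes at nodes off the record's path. On the path $\tilde a_v=e^\epsilon a_v$, and we claim that
$$U_v\le\tilde U_v\le e^\epsilon U_v,\qquad Y_v\le\tilde Y_v\le e^\epsilon Y_v .\tag{4}$$
We argue upward from the last node of the path, where $\tilde U_v=U_v$. At every node, the bounds on $U_v$ imply those on $Y_v=U_v+a_v$.

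To pass from a node $u$ on the path to its parent $v$, let $H(s)=-\ln Q(e^s)$. Its derivative is $e^s/(2-e^s)$ for $s\le0$ and $1$ for $s\ge0$. So $H$ is convex and strictly increasing, with slope at most one. The definition of $q_v^-$ reads
$$H(\ln U_v)=H(\ln Y_u)+C,$$
where $C\ge0$ comes from the siblings of $u$ and is the same for both data sets. Lemma 2 gives the bounds on $U_v$, which proves (4).

We now bound the two kinds of factor in (2) at a node on the path. Since $H$ has slope at most one, (4) gives
$$e^{-\epsilon}\le\tilde q_v/q_v\le1 .$$
For a tip, write
$$\ell_v=a_v\int_0^1|Q'(U_v+sa_v)|\,ds .\tag{5}$$
The new record multiplies the leading $a_v$ by exactly $e^\epsilon$. By (4) it multiplies the argument of $Q'$ by a number in $[1,e^\epsilon]$. By (3) it therefore multiplies the integrand by a number in $[e^{-2\epsilon},1]$. The two effects have opposite signs, and
$$e^{-\epsilon}\le\tilde\ell_v/\ell_v\le e^\epsilon .$$
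By Lemma 1, at most one factor of (2) belongs to a node on the path. The probability of every output thus changes by a factor in $[e^{-\epsilon},e^\epsilon]$.

For infinite $T$, note that the rule is increasing in $q_v^-$ and that $\ell_v\le a_v/2\le e^{\epsilon n}e^{-\epsilon b_v}$. Lemma 3 completes the proof. □

**Corollary 5.** *The following are achievable with $\epsilon$-differential privacy.*

*(a) On any tree with $N$ nodes and any common threshold, margin $\epsilon^{-1}\ln(N/2\beta)$ with failure probability $\beta$.*

*(b) On the infinite $k$-ary tree, let nodes at depth $d$ have threshold*
$$b_d=\frac1\epsilon\ln\frac{k^d(d+1)(d+2)}{2\beta}.$$
*With probability at least $1-\beta$, no empty node is split. For $a\ge0$, a node at depth $d$ with at least $b_d+a$ records is split with probability at least $1-\frac12e^{-\epsilon a}$.*

*Proof.* In (a), each term of (1) is at most $\beta/N$. In (b), an empty split node has an empty tip at or below it, and $\sum_vF(-b_v)=\sum_d\beta/((d+1)(d+2))=\beta$. □

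**Remark:** The whole tree need not be visited. On a complete $k$-ary tree of depth $h$ whose thresholds depend only on depth, all empty nodes of a level share the same values. So $(n+1)(h+1)$ evaluations of the rule suffice. By (2), $S$ can then be drawn from the top down. The root is split with probability $1-q_{\rm root}$. A split node is a tip with probability $\ell_v/(1-q_v)$. Otherwise its children $u$ are split independently with probabilities $1-q_u$, conditioned on at least one being split.

## 4. GAUSSIAN AND OTHER NOISE

The cancellation in (5) relies on the exponential tails of the Laplace distribution. For other noise we let the rule vary slowly on likely outcomes, and follow the tails of $F$ only on rare ones.

Let $f$ be as in Section 2.1, with $f(0)\le2/5$. This includes $N(0,\sigma^2)$ for all $\sigma\ge1$. Put $\theta=f(0)/4$ and
$$\Psi(z)=\begin{cases}F(z)&z\le0,\\ 4e^{\theta z}-7/2&z\ge0.\end{cases}$$
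The two pieces agree in value and derivative at zero. On the second piece, $(\ln\Psi)'=\theta(1+7/(2\Psi))$. It follows that $\Psi$ is strictly increasing, convex and log-concave, and that
$$\Psi'\le\theta(\Psi+4).\tag{6}$$

For $p>0$, let $\rho(p)=g(\bar p)/\bar p$, where $\bar p=\min\{p,2/3\}$. We have $\rho\ge1$, and $\rho$ is nonincreasing because $g$ is concave.

**Lemma 6.** *For every real $z$, $\ \Psi(z+1)/\Psi(z)\le\rho(\Psi(z)/35)$.*

*Proof.* If $z\le-1$, the ratio equals $\rho(\Psi(z))$, which suffices.

If $z>-1$ and $\Psi(z)\le7/2$, log-concavity bounds the ratio by its value at $-1$, which is $\rho(F(-1))$. This suffices because $F(-1)\ge\frac12-f(0)\ge\frac1{10}\ge\Psi(z)/35$.

If $\Psi(z)\ge7/2$, then $(\ln\Psi)'\le2\theta$ from $z$ onward, and the ratio is at most $e^{f(0)/2}$. The hazard rate $f/(1-F)$ is nondecreasing and equals $2f(0)$ at zero, so $1-g(2/3)\le\frac13e^{-2f(0)}$. Therefore
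$$\rho(\Psi(z)/35)\ge\rho(2/3)\ge\tfrac32-\tfrac12e^{-2f(0)}\ge e^{f(0)/2}.$$
The last inequality holds because the difference of its two sides is concave in $f(0)$, zero at $0$, and positive at $2/5$. □

For each depth $d$, let
$$\gamma_d=\frac1{560(d+1)(d+2)},$$
let $B_d$ solve $\gamma_d\Psi(B_d)=1$, and define
$$Q_d(r)=\gamma_d\Psi(B_d-r)\quad(r\ge0),\qquad A_d(z)=\theta^{-1}\ln\bigl(1+\gamma_d\Psi(z)\bigr).$$
Figure 3 gives the rule. Here $U$ and $Y$ are measured in records.

```
Rule General(q⁻, x, d)
U ← Q_d⁻¹(q⁻)
Y ← U + A_d(x − U)
Return Q_d(Y).
```
Figure 3: The Rule for General Noise

**Theorem 7.** *Let $f$ be a symmetric, log-concave, everywhere positive density with $f(0)\le2/5$, and let $\sum_vF(-b_v)<\infty$. Marking with the rule of Figure 3 is $F$-private. For every data set and every node $v$ at depth $d$,*
$$\Pr[v\text{ is a tip}]\le F(x_v)\ \text{ if }x_v\le0,\qquad \Pr[v\notin S]\le F(t_d-x_v)\ \text{ if }x_v\ge t_d,$$
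*where $t_d=\dfrac{8}{f(0)}\ln\bigl(280(d+1)(d+2)\bigr)$.*

*Proof.* We take $T$ to be finite until the last step, and drop the subscript $d$ when only one level is involved. Three facts follow from the properties of $\Psi$.

- **(i)** $Q$ decreases from $1$ to $0$ and is convex and log-concave. By (6), $|Q'|\le\gamma\Psi'(B)\le\theta(1+4\gamma)\le2\theta$.
- **(ii)** By (6), $0<A'\le\gamma(\Psi+4)/(1+\gamma\Psi)\le1$. So $Y=U+A(x-U)$ is nondecreasing in both $U$ and $x$. Raising both by one raises $Y$ by exactly one.
- **(iii)** $A(z)\le\gamma\Psi(z)/\theta$. Since $\ln(1+y)/y$ is decreasing, $A(z+1)/A(z)\le\Psi(z+1)/\Psi(z)$.

*Accuracy.* Let $z_v=x_v-U_v$, so that $z_v\le x_v$. By (i) and (iii),
$$\ell_v=Q(U_v)-Q(U_v+A(z_v))\le2\gamma\Psi(z_v)\le2\gamma\Psi(x_v),\tag{7}$$
which gives the first bound.

For the second, note that $e^{\theta t/2}=1/(2\gamma)$. Thus $\gamma\Psi(t/2)=2-7\gamma/2\ge1$, and so $B\le t/2$. For $x\ge0$ we have $1+\gamma\Psi(x)\ge2\gamma e^{\theta x}$, and so $A(x)\ge x-t/2$. By (ii), $Y_v\ge A(x_v)$. For $x_v\ge t$ these bounds give $q_v\le\gamma\Psi(t-x_v)\le F(t-x_v)$.

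*Sensitivity.* Add one record and mark the new quantities with tildes. We claim that on the record's path,
$$U_v\le\tilde U_v\le U_v+1,\qquad Y_v\le\tilde Y_v\le Y_v+1,\qquad z_v\le\tilde z_v\le z_v+1 .\tag{8}$$
At the last node, $\tilde U_v=U_v$. At every node, the bounds on $U_v$ imply the others, by (ii) and $\tilde x_v=x_v+1$.

Let $u$ be on the path, with parent $v$ at depth $d$. Let $\kappa\le1$ be the product of $q$ over the siblings of $u$. The function $H(s)=-\ln\Psi(-s)$ is convex and strictly increasing, and the definition of $q_v^-$ reads
$$H(U_v-B_d)=H(Y_u-B_{d+1})+\ln\frac{\gamma_d}{\kappa\gamma_{d+1}} .$$
The last term is nonnegative and is the same for both data sets. Lemma 2 gives the bounds on $U_v$, which proves (8).

*A single factor.* Let $w_d=70\gamma_d=1/(8(d+1)(d+2))$. We claim that if $v$ is on the path at depth $d$, and $\pi$ is either $q_v$ or $\ell_v$, then
$$\tilde\pi/\pi\le\rho(\pi/w_d),\qquad \pi/\tilde\pi\le\rho(\tilde\pi/w_d).\tag{9}$$
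Whenever $0\le r\le\tilde r\le r+1$, Lemma 6 at $z=B-\tilde r$ gives
$$1\le\frac{Q(r)}{Q(\tilde r)}\le\rho\Bigl(\frac{Q(\tilde r)}{35\gamma}\Bigr)\le\rho\bigl(Q(\tilde r)/w\bigr).\tag{10}$$
Taking $r=Y_v$ and $\tilde r=\tilde Y_v$ proves (9) for $q_v$.

For a tip, write $\ell_v=A(z_v)\int_0^1|Q'(U_v+sA(z_v))|\,ds$. By (8) and the convexity of $Q$, the new record does not increase the integral. Using (iii), Lemma 6 and (7) in turn,
$$\frac{\tilde\ell_v}{\ell_v}\le\frac{\Psi(z_v+1)}{\Psi(z_v)}\le\rho\bigl(\Psi(z_v)/35\bigr)\le\rho(\ell_v/w).$$
In the other direction, $\ell_v/Q(U_v)=1-Q(U_v+A(z_v))/Q(U_v)$. This expression is nondecreasing in $z_v$, and by log-concavity it is nondecreasing in $U_v$. So (8) and (10) give
$$\frac{\ell_v}{\tilde\ell_v}\le\frac{Q(U_v)}{Q(\tilde U_v)}\le\rho\bigl(Q(\tilde U_v)/w\bigr)\le\rho(\tilde\ell_v/w),$$
where the last step uses $\tilde\ell_v\le Q(\tilde U_v)$. This proves (9).

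*Events.* Let $P$ and $\tilde P$ be the two output distributions, and first suppose $P(E)\le1/2$. Group the outputs that have a tip or stub on the path into classes, according to which node it is and whether it is a tip or a stub. By Lemma 1 the classes are disjoint, and outputs in no class have the same probability under $P$ and $\tilde P$.

Class $i$ has a factor $\pi_i$ in (2), and a weight $\omega_i$ equal to $w_d$ at the depth of its node. There are at most two classes per depth, so $\sum_i\omega_i\le1/4$. Let $p_i$ be the $P$-probability of the part of $E$ in class $i$. Then $p_i\le\pi_i$ by Lemma 1. By (2) and (9), the $\tilde P$-probability of this part, if it is nonempty, is at most $p_i\,\rho(p_i/\omega_i)$.

Call class $i$ *small* if $p_i\le\frac23\omega_i$. Its contribution to $\tilde P(E)$ is then at most $\omega_i\,g(p_i/\omega_i)$. The rest of $E$ has $P$-probability $p_*\le1/2$, and contributes at most $p_*\rho(2/3)\le\frac34g(4p_*/3)$. The weights $3/4$ and $\omega_i$ sum to at most one. Since $g$ is concave and $g(0)=0$,
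$$\tilde P(E)\le\tfrac34\,g(4p_*/3)+\sum_{i\text{ small}}\omega_i\,g(p_i/\omega_i)\le g(P(E)).$$
As (9) is symmetric, the same argument shows that $P(E)\le g(\tilde P(E))$ whenever $\tilde P(E)\le1/2$.

Now suppose $P(E)>1/2$. We may assume $\tilde P(E)>P(E)$, since otherwise there is nothing to prove. The complement of $E$ then has $\tilde P$-probability below $1/2$, so $1-P(E)\le g(1-\tilde P(E))$. Because $F^{-1}(1-p)=-F^{-1}(p)$, this is equivalent to $\tilde P(E)\le g(P(E))$. Exchanging $P$ and $\tilde P$ completes the privacy proof.

*Infinite trees.* By (ii), the rule is nondecreasing in $q_v^-$. It remains to check that the bounds $2\gamma_d\Psi(x_v)$ in (7) are summable. The hypothesis on the thresholds implies that $b_v\ge n$, and hence $x_v\le0$, for all but finitely many nodes. Among nodes with $x_v\le0$, an empty one contributes at most $F(-b_v)$. A nonempty one contributes at most $\gamma_d$, and each level has at most $n$ nonempty nodes. Lemma 3 applies. □

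**Corollary 8.** *For $\sigma\ge1$, the following are achievable with $(1/\sigma)$-Gaussian differential privacy.*

*(a) On any tree with $N$ nodes and depth $h$, and any common threshold, margin*
$$\sigma\sqrt{2\ln(N/\beta)}+O(\sigma\log(h+2))$$
*with failure probability $\beta$.*

*(b) On the infinite $k$-ary tree, no empty node is split with probability at least $1-\beta$, and a node at depth $d$ is split with probability at least $1/2$ once its count reaches*
$$\sigma\sqrt{2\ln\bigl(k^d(d+1)(d+2)/\beta\bigr)}+t_d .$$
*For fixed $k\ge2$ and $\beta$, this is $(1+o(1))\sigma\sqrt{2d\ln k}$.*

*Proof.* We use $F(-z)\le e^{-z^2/2\sigma^2}$ for $z\ge0$. For (a), take $\alpha=\sigma\sqrt{2\ln(N/\beta)}+t_h$ in (1). For (b), take the square-root term as the threshold and argue as in Corollary 5. □

**Remark:** We have not optimized the constants in $t_d$. The gain over binary search is asymptotic, whereas the bound of Corollary 5(a) is smaller than that of [3] at every size.

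## 5. LOWER BOUNDS

At a leaf $v$ of $T$, the two bounds of Theorem 4 cannot both be improved. Let $0\le a\le b$ be integers, and fix the records that avoid $v$. Comparing with the data set in which $v$ has $b$ records shows that every $\epsilon$-differentially private algorithm satisfies
$$\Pr_{c(v)=b+a}[v\notin S]+\Pr_{c(v)=b-a}[v\in S]\ \ge\ e^{-\epsilon a}.$$
Theorem 4 attains this at all leaves at once. We now show that the union bounds in our corollaries also lose very little.

For an integer $m\ge0$, let $\phi_m(p)=e^{-\epsilon m}p$ in the case of $\epsilon$-differential privacy, and $\phi_m(p)=F(F^{-1}(p)-m)$ in the case of $F$-privacy. In the second case $\phi_m$ is the $m$-fold iterate of $g^{-1}$, so in both cases it is convex and increasing. An event of probability $p$ still has probability at least $\phi_m(p)$ after $m$ records are added or removed.

**Theorem 9.** *Let $M$ be $\epsilon$-differentially private or $F$-private.*

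*(a) Let $1\le\alpha\le b$ be integers. If $M$ has margin $\alpha$ with failure probability $\beta$ at threshold $b$, on a finite tree with $L$ leaves, then*
$$L\,\phi_\alpha\Bigl(\frac{1-\beta}2\Bigr)\le\beta .$$

*(b) On the infinite $k$-ary tree, suppose that on every input $M$ splits no empty node with probability at least $1-\beta$. Suppose also that any node at depth $d$ with $m$ records is split with probability at least $1/2$. Then*
$$k^d\phi_m(1/2-\beta)\le\beta .$$

*Proof.* For (a), give each leaf $b-\alpha$ or $b+\alpha$ records, independently and with equal probability. Let $E_i$ be the event that leaf $i$ is the only misclassified leaf.

Fix the counts of the other leaves, and consider the data set in which leaf $i$ has exactly $b$ records. On this data set, let $p_{\rm in}$ be the probability that all other leaves are classified correctly and $i\in S$. Define $p_{\rm out}$ likewise with $i\notin S$. Then $p_{\rm in}+p_{\rm out}\ge1-\beta$. Removing $\alpha$ records from leaf $i$ turns the first event into $E_i$, and adding $\alpha$ records does the same for the second. By convexity,
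$$\Pr[E_i]\ge\tfrac12\phi_\alpha(p_{\rm in})+\tfrac12\phi_\alpha(p_{\rm out})\ge\phi_\alpha\Bigl(\frac{1-\beta}2\Bigr).$$
The final bound survives averaging over the other leaves. The events $E_i$ are disjoint and each is a failure, which proves (a).

For (b), let $v$ have depth $d$, and let $E_v$ be the event that $v$ is the only split node at that depth. On the input consisting of $m$ records through $v$, this event has probability at least $1/2-\beta$. On the empty input it therefore has probability at least $\phi_m(1/2-\beta)$. These $k^d$ events are disjoint, and on the empty input each of them splits an empty node. □

For $\epsilon$-differential privacy, the two parts read
$$\alpha\ge\frac1\epsilon\ln\frac{L(1-\beta)}{2\beta},\qquad m\ge\frac1\epsilon\Bigl(d\ln k+\ln\frac{1-2\beta}{2\beta}\Bigr).$$
If no node has exactly one child, then $N<2L$. For integer thresholds at least as large as the margin, Corollary 5(a) is then optimal up to an additive $\epsilon^{-1}\ln\frac2{1-\beta}$, plus one record for rounding. For fixed $\beta$, the thresholds in Corollary 5(b) are optimal up to an additive $O(\epsilon^{-1}\log(d+2))$.

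For Gaussian privacy and fixed $\beta$, the two parts read
$$\alpha\ge(1-o(1))\sigma\sqrt{2\ln L},\qquad m\ge(1-o(1))\sigma\sqrt{2d\ln k}.$$
So Corollary 8(b) has the optimal leading constant. Since $N\le(h+1)L$, so does Corollary 8(a) whenever $\log(h+2)=o(\sqrt{\log N})$, under the same condition on the threshold. This covers complete $k$-ary trees as $h\to\infty$.

## 6. CONCLUSIONS / FUTURE DIRECTIONS

The shape of an adaptive histogram can be released at the privacy cost of one noisy count. With Laplace noise no discount is needed, and each boundary error is at most as likely as for that one count. For the other noise distributions we considered, a total discount logarithmic in the depth suffices.

We have not determined the least possible discount for Gaussian noise. This matters on very deep and narrow trees, where the term $\sigma\log h$ dominates our margin. Under pure differential privacy, our bounds also leave a gap on trees with long non-branching paths, where $N$ greatly exceeds $L$. Finally, our results are analytical, and their effect on the commute and search data of [1] remains to be measured.

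## APPENDIX

## A. GENERALIZED SCORES

A provider may prefer to split a region because its records are unevenly spread, and not merely because they are numerous. On a finite tree, replace $c(v)$ by any score that depends only on the records through $v$ and changes by at most one when a record is added. The score need not decrease along paths.

The two per-node accuracy bounds of Theorem 4 continue to hold, with the same proof. The algorithm now provides $3\epsilon$-differential privacy, still independent of the depth.

To see this, note that each $a_v$ on the record's path changes by a factor in $[e^{-\epsilon},e^\epsilon]$. The induction for (4), with Lemma 2 applied in whichever order is appropriate, shows the same for $U_v$ and $Y_v$, and hence for $q_v$. In (5), the leading term changes by a factor in $[e^{-\epsilon},e^\epsilon]$ and the integrand by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. At most one factor of (2) is affected, which proves the claim.

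If adding a record never lowers a score, these two ranges become $[1,e^\epsilon]$ and $[e^{-2\epsilon},1]$, and the guarantee improves to $2\epsilon$.
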